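# A Short Convergence Proof for Least-Change Secant Update Methods for Underdetermined Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Walker–Watson convergence theorem for the normal flow algorithm with direct, fixed-scale least-change secant updates. The assumptions are theirs: a Hölder continuous Jacobian of full row rank with bounded pseudo-inverse, a consistency condition on the secant data, and a starting point away from the boundary of the domain with small residual and small Jacobian error. Convergence is q-linear, and it is q-superlinear if the Jacobian at the limit has the structure imposed on the updates. Both conclusions come from a single inequality for one update. It shows that the Jacobian error plus a multiple of a power of the residual cannot increase, and the drop in this quantity controls the error along the step. The argument needs no bound on the Jacobian, and it sharpens the original estimate of the asymptotic rate.

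**Key words.** underdetermined systems, least-change secant updates, normal flow algorithm, Kantorovich-type analysis, superlinear convergence

**AMS(MOS) subject classifications.** 65H10

## 1. Introduction

We first fix notation. Throughout, $\bar n\ge n$. Arbitrary norms are given on $\mathbf R^n$ and $\mathbf R^{\bar n}$, and $|\cdot|$ stands for these and for the matrix norms they induce. An inner-product norm $\|\cdot\|$ is given on $\mathbf R^{n\times\bar n}$, and $\xi\ge1$ is a constant with $|M|\le\xi\|M\|$ and $\|M\|\le\xi|M|$ on that space. The $\|\cdot\|$-orthogonal projection onto a linear or affine subspace $\mathbf X$ is $P_{\mathbf X}$, and $P_{\mathbf X}^\perp=I-P_{\mathbf X}$. The Moore–Penrose inverse of $B$ is $B^+$. For a sequence $x_k$ with limit $x_*$ we write $s_k=x_{k+1}-x_k$ and $e_k=x_k-x_*$. Convergence is *q-superlinear* if $|e_{k+1}|\le r_k|e_k|$ with $r_k\to0$.

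Our subject is the following problem, under the hypothesis used by Walker and Watson [13].

**PROBLEM 1.1.** *Find a zero of a given map $F:\mathbf R^{\bar n}\to\mathbf R^n$.*

**HYPOTHESIS 1.2.** *On an open convex set $\Omega$, $F$ is differentiable, and there are constants $\gamma\ge0$, $p\in(0,1]$, and $\mu$ such that for all $x,z\in\Omega$:*

*(i) $|F'(z)-F'(x)|\le\gamma|z-x|^p$;*

*(ii) $F'(x)$ has rank $n$ and $|F'(x)^+|\le\mu$.*

Integrating (i) along a segment gives

$$|F(z)-F(x)-F'(x)(z-x)|\le\gamma|z-x|^{1+p},\qquad x,z\in\Omega. \tag{1.1}$$

For $\eta>0$, let $\Omega_\eta$ be the set of points whose open ball of radius $\eta$ lies in $\Omega$.

The normal flow iteration is $x_{k+1}=x_k-F'(x_k)^+F(x_k)$. Walker and Watson replace $F'(x_k)$ by a matrix $B_k$ maintained by least-change secant updating. Their main result [13, Theorems 2.5, 2.6 and Corollary 2.7] establishes the existence of a zero, q-linear convergence to it, and the asymptotic rate, under conditions restated in §2.

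Their proof follows the two-stage plan of Broyden, Dennis, and Moré [1] and Dennis and Walker [5]. In the first stage, a bounded deterioration estimate is summed over all earlier iterations, inside an induction governed by four coupled smallness conditions. A further chain of estimates then converts the decay of the steps into a q-linear rate. In the second stage, another analysis of the update, completed by reference to [5], verifies the condition of Dennis and Moré [3].

Martínez developed a general theory of least-change methods [8] and a version for underdetermined systems [9]. Vater and Borzì [12] study Broyden-type updates for such systems. Lin, Ye, and Zhang [6] obtain rates of the form $(C/\sqrt k)^k$ for Broyden's method on square systems, again in two stages. Liu and Luo [7] obtain explicit rates for a different, randomized algorithm for nonsquare systems. Our comparisons of proofs are with [13] and [6]; the papers [8], [9], [12] are cited for their results.

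The proof here rests on the function

$$\Phi(x,B)=\|B-F'(x)\|+K|F(x)|^p .$$

For a suitable constant $K$, the fall in the second term pays for any rise in the first. There is then no deterioration to accumulate, and the induction reduces to checking that one step preserves one set. Existence of the zero and the q-linear rate are read off from a family of nested balls, with no series to sum. The inequality that makes $\Phi$ nonincreasing also gives the Dennis–Moré condition, so the update is analyzed only once.

The ingredients have precedents. The description of the update as a projection is due to Dennis and Schnabel [4], and the use of Pythagoras' theorem goes back to [1], [5]. Absorbing summable errors into a monotone quantity is standard for quasi-Fejér sequences [2]. Nested balls are familiar from Kantorovich theory [10]. Sums of a matrix error and a measure of progress have been used for other quasi-Newton methods in minimization [11], [14]. Our contribution is to combine these devices into a short proof of the full theorem of [13].

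In §2 we prove that theorem, keeping the numbers it has in [13], and add an explicit rate. In §3 we observe that the proof also covers the augmented Jacobian algorithm. The Appendix proves two routine facts of linear algebra. No convergence result is quoted from elsewhere. We do not treat the inverse-update variants that are also discussed in [13].

## 2. The normal flow algorithm

Let $\mathbf A\subseteq\mathbf R^{n\times\bar n}$ be an affine subspace with parallel subspace $\mathbf S$. It encodes the structure, such as sparsity or symmetry, imposed on the approximate Jacobians. We do not assume that $F'(x)\in\mathbf A$. For $s\in\mathbf R^{\bar n}$ and $y\in\mathbf R^n$, put

$$\mathbf Q(y,s)=\{M:Ms=y\},\qquad \mathbf Z(s)=\{M\in\mathbf S:Ms=0\}.$$

Let $\mathbf M(y,s)$ be the set of points of $\mathbf A$ at least $\|\cdot\|$-distance from $\mathbf Q(y,s)$, or all of $\mathbf A$ if $\mathbf Q(y,s)$ is empty. It is always a translate of $\mathbf Z(s)$; see Proposition A.1.

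**DEFINITION 2.1.** *The least-change secant update of $B$ for the data $s,y$ is $B_+=P_{\mathbf M(y,s)}B$.*

The vector $y$ is taken from a nonempty set $\chi(x,x_+)\subseteq\mathbf R^n$, given for each $x,x_+\in\Omega$. The condition on this choice rule is [13, (2.11)]:

**HYPOTHESIS 2.2.** *There is an $\alpha\ge0$ such that, whenever $x,x_+\in\Omega$, $s=x_+-x$, $y\in\chi(x,x_+)$, and $G\in\mathbf M(y,s)$,*

$$\big\|P^\perp_{\mathbf Z(s)}[G-P_{\mathbf A}F'(x)]\big\|\le\alpha|s|^p .$$

As noted in [13], the usual choice $y=F(x_+)-F(x)$ qualifies if $F'(\Omega)\subseteq\mathbf A$. Indeed, the left side is the same for all $G\in\mathbf M(y,s)$, and $G=\int_0^1F'(x+ts)\,dt$ gives $\alpha=\xi\gamma$.

**ALGORITHM 2.3.** *Starting from $x_0$ and $B_0$, for $k=0,1,\ldots$ set*

$$x_{k+1}=x_k-B_k^+F(x_k),\qquad y_k\in\chi(x_k,x_{k+1}),\qquad B_{k+1}=P_{\mathbf M(y_k,s_k)}B_k .$$

The iteration is *well-defined* if every $x_k$ lies in $\Omega$ and every $B_k$ has rank $n$, so that $B_ks_k=-F(x_k)$. As in [13], a sequence generated by the algorithm is understood to have these properties.

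The next lemma contains everything we need to know about the update. Set $c=\alpha+\xi\gamma$.

**LEMMA 2.4.** *Assume Hypotheses 1.2(i) and 2.2. Let $x,x_+\in\Omega$, $s=x_+-x$, $y\in\chi(x,x_+)$, and let $B_+$ be the update of $B\in\mathbf A$. There is a number $\theta\ge0$ such that*

$$|[B-P_{\mathbf A}F'(x)]s|\le\xi\theta|s| \tag{2.1}$$

*and, whenever $t_+\ge0$ and $t\ge t_++c|s|^p$,*

$$\big(\|B_+-F'(x_+)\|+t_+\big)^2+\theta^2\le\big(\|B-F'(x)\|+t\big)^2. \tag{2.2}$$

*Proof.* Split $\mathbf S$ orthogonally as $\mathbf Z(s)\oplus\mathbf T$. Put $E=B-F'(x)$, $H=P_{\mathbf A}F'(x)$, and $\theta=\|P_{\mathbf T}E\|$. Since $F'(x)-H$ is orthogonal to $\mathbf S$, we have $P_{\mathbf T}E=P_{\mathbf T}(B-H)$. The remaining component of $B-H\in\mathbf S$ lies in $\mathbf Z(s)$ and annihilates $s$. Hence $(B-H)s=(P_{\mathbf T}E)s$, which gives (2.1).

Write $\mathbf M(y,s)=G+\mathbf Z(s)$. Since $B-G\in\mathbf S$, projection onto this set gives $B_+=B-P_{\mathbf T}(B-G)=B-P_{\mathbf T}E+P_{\mathbf T}(G-H)$. On $\mathbf S$ we have $P_{\mathbf T}=P^\perp_{\mathbf Z(s)}$, and so

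$$B_+-F'(x_+)=P^\perp_{\mathbf T}E+P^\perp_{\mathbf Z(s)}(G-H)+[F'(x)-F'(x_+)].$$

By the hypotheses, the last two terms together have norm at most $c|s|^p$. The left side of (2.2) is therefore at most

$$\big(\|P^\perp_{\mathbf T}E\|+t\big)^2+\|P_{\mathbf T}E\|^2=\|E\|^2+2t\|P^\perp_{\mathbf T}E\|+t^2\le(\|E\|+t)^2.\qquad\square$$

Theorem 2.5 below gives existence of a zero and q-linear convergence, and Theorem 2.6 gives the asymptotic rate. Each comes from (2.2) with a suitable choice of $t$.

**THEOREM 2.5.** *Assume Hypotheses 1.2 and 2.2, and let $\eta>0$, $r\in(0,1)$, $\mu'>\mu$, and $\sigma>0$. There are $\epsilon,\delta>0$ with the following property. If*

$$x_0\in\Omega_\eta,\qquad B_0\in\mathbf A,\qquad |F(x_0)|<\epsilon,\qquad |B_0-F'(x_0)|<\delta,$$

*then Algorithm 2.3 is well-defined, its iterates converge to a zero $x_*\in\Omega$ of $F$, and for all $k\ge0$,*

$$|e_{k+1}|\le r|e_k|,\qquad |B_k^+|\le\mu',\qquad |B_k-F'(x_k)|\le\sigma .$$

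*Proof.* Take $\tau>0$ as in Proposition A.2, reduced so that $\xi\tau\le\min\{\sigma,\,r/(4\mu')\}$. With $K=c(\mu')^p/(1-2^{-p})$, define

$$\Phi(x,B)=\|B-F'(x)\|+K|F(x)|^p,\qquad D(x)=\{z:|z-x|\le2\mu'|F(x)|\}.$$

Call a pair $(x,B)\in\Omega\times\mathbf A$ *good* if $\Phi(x,B)\le\tau$ and $D(x)\subseteq\Omega$. The initial pair is good if we choose $\xi\delta+K\epsilon^p\le\tau$ and $2\mu'\epsilon\le\eta$. We show that one step takes a good pair $(x,B)$ to a good pair.

We have $|B-F'(x)|\le\sigma$, and by Proposition A.2, $B$ has rank $n$ and $|B^+|\le\mu'$. Thus the step $s$ satisfies

$$Bs=-F(x),\qquad |s|\le\mu'|F(x)|, \tag{2.3}$$

and $x_+=x+s\in D(x)\subseteq\Omega$. Since $\gamma|s|^p\le K|F(x)|^p$, (1.1) gives

$$|F(x_+)|\le\big(|B-F'(x)|+\gamma|s|^p\big)|s|\le\xi\,\Phi(x,B)\,|s|\le\frac r{4\mu'}|s|\le\frac12|F(x)|. \tag{2.4}$$

By (2.3), (2.4), and the choice of $K$,

$$|s|+2\mu'|F(x_+)|\le2\mu'|F(x)|,\qquad c|s|^p+K|F(x_+)|^p\le K|F(x)|^p .$$

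The first inequality shows that $D(x_+)\subseteq D(x)$. The second lets us take $t=K|F(x)|^p$ and $t_+=K|F(x_+)|^p$ in Lemma 2.4, which yields

$$\Phi(x_+,B_+)^2+\theta^2\le\Phi(x,B)^2. \tag{2.5}$$

So $(x_+,B_+)$ is good, and hence every $(x_k,B_k)$ is good.

The closed balls $D(x_k)\subseteq\Omega$ are nested, and $F(x_k)\to0$ by (2.4). They therefore shrink to a point $x_*\in\Omega$ with $F(x_*)=0$. Finally, $x_*\in D(x_{k+1})$ and (2.4) give

$$|e_{k+1}|\le2\mu'|F(x_{k+1})|\le\frac r2|s_k|\le\frac r2\big(|e_k|+|e_{k+1}|\big),$$

whence $|e_{k+1}|\le r|e_k|$. $\square$

*Remark.* The numbers $\epsilon,\delta$ depend only on $\eta,r,\mu',\sigma,\mu,\gamma,p,\alpha$, and the normed spaces. The proof in [13] also uses a bound for $|F'|$ on $\Omega_{\eta/2}$, which Hypothesis 1.2 need not supply when $\Omega$ is unbounded. The parameter $\sigma$ makes precise the assertion in [13] that the Jacobian errors are uniformly small.

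**THEOREM 2.6.** *Assume Hypotheses 1.2 and 2.2. Let Algorithm 2.3 generate, from any starting pair, a sequence converging to $x_*\in\Omega$. Suppose that for some $r\in(0,1)$ we have $|e_{k+1}|\le r|e_k|$ and $s_k\ne0$ for all $k$. Put $J=F'(x_*)$, $B_*=P_{\mathbf A}J$, and $q=|B_*^+(B_*-J)|$. Then*

$$\lim_{k\to\infty}\frac{|(B_*-J)e_k-B_*e_{k+1}|}{|e_k|}=0, \tag{2.6}$$

$$\limsup_{k\to\infty}\frac{|B_*^+B_*e_{k+1}|}{|e_k|}=\limsup_{k\to\infty}\frac{|B_*^+(B_*-J)e_k|}{|e_k|}\le q. \tag{2.7}$$

*Suppose also that $|B_k^+|\le\mu'$ for all $k$, and put $\kappa=\mu'|B_*|$. Then $\kappa\ge1$ and*

$$\limsup_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}\le\frac{1+r}{1-r}\,\kappa q. \tag{2.8}$$

*In particular, the convergence is then q-superlinear if $J\in\mathbf A$.*

*Proof.* We have $(1-r)|e_k|\le|s_k|\le(1+r)|e_k|$. So $e_k\neq0$, and $t_k=c\sum_{j\ge k}|s_j|^p$ is finite. For $k\ge1$ we have $B_k\in\mathbf A$, and Lemma 2.4 applies with $t=t_k$, $t_+=t_{k+1}$. The inequalities (2.2) telescope, so $\sum\theta_k^2<\infty$ and $\theta_k\to0$. Since $P_{\mathbf A}F'(x_k)\to B_*$, (2.1) gives

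$$F(x_k)=-B_ks_k=-B_*s_k+o(|e_k|). \tag{2.9}$$

Hence $F(x_*)=0$, and so also $F(x_k)=Je_k+o(|e_k|)$. Comparing the two expressions,

$$B_*s_k+Je_k=o(|e_k|). \tag{2.10}$$

This is (2.6), and multiplication by $B_*^+$ gives (2.7).

Now let $|B_k^+|\le\mu'$. By (2.9),

$$|s_k|\le\mu'|F(x_k)|\le\mu'|B_*s_k|+o(|e_k|), \tag{2.11}$$

which forces $\kappa\ge1$. Subtracting consecutive instances of (2.10) gives $B_*s_{k+1}=(B_*-J)s_k+o(|e_k|)$. Multiplying by $B_*B_*^+$ leaves the left side unchanged, so $|B_*s_{k+1}|\le|B_*|\,q\,|s_k|+o(|e_k|)$. With (2.11) at index $k+1$, we obtain

$$(1-r)|e_{k+1}|\le|s_{k+1}|\le\kappa q(1+r)|e_k|+o(|e_k|).$$

This is (2.8). If $J\in\mathbf A$, then $q=0$. $\square$

*Remark.* In [13, (2.16)], where the limit is to be read as an upper limit, the bound is $\kappa q/[1-r(1+\kappa)]$ under the extra assumption $r(1+\kappa)<1$. It follows from (2.8), because under that assumption $\kappa\ge1$ gives

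$$\frac{1+r}{1-r}\le\frac1{1-2r}\le\frac1{1-r(1+\kappa)}.$$

**COROLLARY 2.7.** *In Theorem 2.5, suppose further that $F'(z)\in\mathbf A$ at every zero $z\in\Omega$ of $F$. Then the convergence is q-superlinear.*

*Proof.* If some $s_k=0$, then $F(x_k)=0$ and the iterates are constant from then on. Otherwise Theorem 2.6 applies. $\square$

This completes the proof of the theorem of [13]. The term $\theta^2$ in (2.5) also yields an explicit rate, of the form found in [6] for Broyden's method on square systems.

**PROPOSITION 2.8.** *Under the assumptions of Corollary 2.7, $\epsilon$ and $\delta$ can be chosen so that $|e_{k+1}|\le r_k|e_k|$ for numbers $r_k\ge0$ with $\sum_kr_k^2\le r^2$. Consequently $|e_k|\le(r/\sqrt k)^k|e_0|$ for $k\ge1$.*

*Proof.* Since $F'(x_*)\in\mathbf A$,

$$\|F'(x_k)-P_{\mathbf A}F'(x_k)\|\le\|F'(x_k)-F'(x_*)\|\le\xi\gamma|e_k|^p.$$

Together with (1.1) and (2.1), this gives

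$$|F(x_{k+1})|\le a_k|s_k|,\qquad a_k=\xi\theta_k+\xi^2\gamma|e_k|^p+\gamma|s_k|^p .$$

As $|e_{k+1}|\le2\mu'|F(x_{k+1})|$ and $|s_k|\le2|e_k|$, we may take $r_k=4\mu'a_k$. By (2.5), $\sum\theta_k^2\le(\xi\delta+K\epsilon^p)^2$. Both $|e_k|$ and $|s_k|$ are at most $2\mu'|F(x_k)|\le2^{1-k}\mu'\epsilon$. Hence $\sum r_k^2\le r^2$ once $\epsilon$ and $\delta$ are small enough. The arithmetic–geometric mean inequality then gives $r_0\cdots r_{k-1}\le(r^2/k)^{k/2}$. $\square$

## 3. The augmented Jacobian algorithm

Fix $V\in\mathbf R^{(\bar n-n)\times\bar n}$, and write $\widehat B=\begin{bmatrix}B\\V\end{bmatrix}$. The augmented Jacobian algorithm is Algorithm 2.3 with the step determined instead by

$$B_ks_k=-F(x_k),\qquad Vs_k=0,$$

where each $\widehat B_k$ is required to be nonsingular. The following statement contains [13, Theorems 3.4, 3.5 and Corollary 3.6].

**THEOREM 3.1.** *Assume Hypotheses 1.2(i) and 2.2. Suppose that $\widehat{F'(x)}$ is nonsingular, with inverse of norm at most $\mu$, for all $x\in\Omega$. Then Theorem 2.5 and Corollary 2.7 hold for the augmented Jacobian algorithm, with $\widehat B_k^{-1}$ in place of $B_k^+$. Any sequence it generates that converges as in Theorem 2.6 satisfies*

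$$\widehat B_*e_{k+1}=\begin{bmatrix}B_*-J\\0\end{bmatrix}e_k+o(|e_k|). \tag{3.1}$$

*If $\widehat B_*$ is nonsingular and $R=\widehat B_*^{-1}\begin{bmatrix}B_*-J\\0\end{bmatrix}$, then*

$$\limsup_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}=\limsup_{k\to\infty}\frac{|Re_k|}{|e_k|}\le|R|.$$

*In particular, such a sequence converges q-superlinearly if $J\in\mathbf A$.*

*Proof.* Let $\nu$ be the norm of the map $b\mapsto(b,0)$ from $\mathbf R^n$ to $\mathbf R^{\bar n}$. If $\|B-F'(x)\|\le\tau$ and $\tau$ is small, the Neumann series gives $|\widehat B^{-1}|\le\mu/(1-\mu\nu\xi\tau)\le\mu'$. Then (2.3) holds with $\nu\mu'$ in place of $\mu'$. The proof of Theorem 2.5 uses nothing else about the step, so it applies with this replacement.

The proof of (2.6) uses only $B_ks_k=-F(x_k)$ about the step. Also $Ve_{k+1}=0$, since every $Vs_j=0$. These two facts give (3.1), and multiplication by $\widehat B_*^{-1}$ gives the rate. If $J\in\mathbf A$, then $\widehat B_*=\widehat J$ is nonsingular and $R=0$. The corollary follows as before. $\square$

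## Appendix

The two facts below are standard and do not involve the iteration. We prove them for completeness.

**PROPOSITION A.1.** *For all $s$ and $y$, the set $\mathbf M(y,s)$ is a translate of $\mathbf Z(s)$.*

*Proof.* If $s=0$, then $\mathbf M(y,s)=\mathbf A$ and $\mathbf Z(s)=\mathbf S$. Otherwise $\mathbf Q(y,s)=M_0+\mathbf N$ for some $M_0$, where $\mathbf N=\{M:Ms=0\}$. The distance from $M$ to $\mathbf Q(y,s)$ is the norm of $P^\perp_{\mathbf N}(M-M_0)$. As $M$ ranges over $\mathbf A$, these matrices form an affine subspace, which has a unique point of least norm. The elements of $\mathbf A$ mapped to that point form a translate of $\mathbf S\cap\mathbf N=\mathbf Z(s)$. $\square$

**PROPOSITION A.2.** *Given $\mu'>\mu$, there is a $\tau>0$ with the following property. If $J\in\mathbf R^{n\times\bar n}$ has rank $n$, $|J^+|\le\mu$, and $\|B-J\|\le\tau$, then $B$ has rank $n$ and $|B^+|\le\mu'$.*

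*Proof.* The constants in $O(\tau)$ depend only on $\mu$ and the normed spaces. For small $\tau$, the matrix $BJ^+=I+O(\tau)$ is invertible. Thus $B$ has the right inverse $X=J^+(BJ^+)^{-1}=J^++O(\tau)$, and so has rank $n$.

The matrix $\Pi=B^+B$ is the Euclidean orthogonal projector onto the range of $B^T$, and is therefore bounded independently of $B$. It fixes the first term on the right of

$$J^+=J^T(J^+)^TJ^+=B^T(J^+)^TJ^++O(\tau).$$

Hence $B^+=\Pi X=\Pi J^++O(\tau)=J^++O(\tau)$, and $|B^+|\le\mu'$ for small $\tau$. $\square$
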